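# When Can Pearson Residuals Be Resampled? Sharp Thresholds for the Bootstrap in Logistic and Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choudhury and Das proposed two methods for approximating the distribution of the Lasso estimator in generalized linear models: the Perturbation Bootstrap (PB) and Pearson's Residual Bootstrap (PRB). PRB pools residuals that share a mean and a variance but not a distribution. We find a necessary and sufficient condition for this pooling to be valid in logistic and Poisson regression. Randomness of the design turns out to be harmless, whereas a strong signal is not. In logistic regression with Gaussian covariates, fixed dimension and signal strength $B$, PB is consistent for all $B=o(n)$, while PRB is consistent if and only if $B=o(\log n)$. In growing dimension, we find the sharp threshold for the PRB confidence ellipsoid around the maximum likelihood estimator. As the signal grows, its limiting coverage can move from the nominal level to one and then to zero, although the chi-square ellipsoid stays asymptotically exact.

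**Keywords:** GLM, Lasso, leverage, logistic regression, PB, PRB, stable law.

## 1. Introduction

Logistic and Poisson regression are the standard generalized linear models (GLM) for binary and count data (Nelder and Wedderburn, 1972). The responses $y_1,\dots,y_n$ are independent, and up to a constant the $i$th log-likelihood is
$$\ell_{ni}(\beta)=y_i\eta_i-b(\eta_i),\qquad \eta_i=x_i^\top\beta .$$
Here $x_i\in\mathbb R^p$, and $b(\eta)$ is $\log(1+e^\eta)$ or $e^\eta$. The response $y_i$ has mean $\mu_i=b'(\eta_i)$ and variance $v_i=b''(\eta_i)$. The Lasso estimator (Tibshirani, 1996) with penalty $\lambda_n\ge0$ is
$$\hat\beta_n\in\operatorname{Argmin}_{\beta'}\Big\{-\sum_{i=1}^n\ell_{ni}(\beta')+\lambda_n\|\beta'\|_1\Big\}.$$

Choudhury and Das (2024) developed two Bootstrap approximations of its distribution. The Perturbation Bootstrap (PB) puts a random weight on each term of the log-likelihood. Pearson's Residual Bootstrap (PRB) pools the Pearson residuals, redistributes them at random among the design points, and solves a least squares Lasso problem. They proved that both methods are consistent for a fixed parameter and bounded covariates. They also reported that PRB undercovers in small logistic samples, and suggested in their Remark 6.1 that it is likely to fail for random designs.

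In this paper, we ask exactly when Pearson residuals may be pooled. The variables $r_i=(y_i-\mu_i)/\sqrt{v_i}$ all have variance one. However, when $v_i$ is small, $r_i$ owes almost all of its variance to an event of probability about $v_i$. Such events may be missing from the data, or they may be present in the data and missing from a typical resample. We obtain three answers.

First, draw an index $I$ with probability proportional to its leverage $h_I$, and draw an independent uniform index $K$. Under the conditions of Section 2, PRB is consistent if and only if $h_I/v_K\to0$ in probability (Theorem 6.1). PB needs no such condition (Theorem 5.1). The criterion holds for a fixed parameter and an i.i.d. design under second moment conditions, so randomness of the design does not make PRB fail (Corollary 6.1).

Second, we identify what PRB estimates in logistic regression with Gaussian covariates, when the standard deviation $B$ of the linear predictor grows. It estimates the law of the Lasso with the noise variance multiplied by an explicit factor $\tau^2$ (Theorem 6.2). Rescaling the residuals to have variance exactly one only postpones the failure. Table 1 gives the results.

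**Table 1.** Logistic regression with Gaussian covariates and fixed $p$.

| Method | Range of consistency | Noise factor $\tau^2$ |
|---|---|---|
| PB | all $B=o(n)$ | $1$ |
| PRB | exactly $B=o(\log n)$ | $2\Phi(1/\kappa)-1$ if $B\sim\kappa\log n$ |
| Rescaled PRB | exactly $B=n^{o(1)}$ | $(1-2\gamma)_+/(1-\gamma)$ if $B=n^{\gamma}$ |

Third, we let $p\to\infty$ and study the PRB confidence ellipsoid around the maximum likelihood estimator (Theorem 6.3). Its coverage is asymptotically exact below the sharp threshold
$$B_c=\frac{\log(n/\sqrt p)}{\sqrt{\log p}}.$$
Above the threshold, the coverage tends to one or to zero, according to a second explicit boundary. For independent standard normal covariates and coefficients of constant size, the method breaks down when $p$ is only of order $(\log n)^2/\log\log n$.

The main difficulty is that the pool of residuals has no useful bound on any moment above the second. We compare the fitted and the true residuals in relative error, and then determine which part of the pool a resample actually sees. With Gaussian covariates, only about $n/B$ observations carry appreciable leverage. PRB therefore acts as an $m$ out of $n$ Bootstrap with $m\approx n/B$, applied to heavy-tailed data. This produces both the last row of Table 1 and the phase in which the coverage tends to one.

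We now review the related literature. Knight and Fu (2000) found the limit law of the Lasso, and centering its Bootstrap at a thresholded estimator is due to Chatterjee and Lahiri (2011). PB goes back to Jin et al. (2001); for the resampling of Pearson residuals, see Moulton and Zeger (1991). Ganguly et al. (2023) gave sufficient conditions for a subsampled version of the latter. Choudhury and Das (2026) established PRB approximations over Euclidean balls for $p=o(n^{1/2})$, under conditions that include bounded covariate entries. We know of no earlier necessary condition or signal threshold for PRB.

For Gaussian logistic regression, Chardon et al. (2024) showed that a sample size of order $Bp$ is necessary and sufficient for the maximum likelihood estimator to exist and be accurate. Naumov et al. (2026) studied chi-square calibration in growing dimension. Zhao and Candès (2022) explained the failure of the pairs and parametric Bootstraps when $p$ is proportional to $n$. In that regime the classical normal approximation also fails, whereas in ours it holds. Mammen (1992) proved that the usual Bootstrap of a linear statistic works exactly when the normal approximation does. Our results show that PRB has no such property.

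We borrow several ideas. The use of (2.1) below follows Bach (2010), and the convexity argument follows Hjort and Pollard (1993). The link between Lindeberg's condition and sums of squares is Raikov's (see Gnedenko and Kolmogorov, 1954). Stable limits for sums of random exponentials are known from Bovier et al. (2002) and Ben Arous et al. (2005). For the Bootstrap of heavy-tailed means, see Athreya (1987) and Arcones and Giné (1989).

Section 2 states the regularity conditions, and Section 3 gives the asymptotic distribution of the Lasso. Section 4 describes the Bootstrap methods. Sections 5 and 6 contain the results on PB and PRB. The lemmas are proved in Appendix A and the main results in Appendix B.

## 2. Regularity Conditions

The design and $\beta$ may depend on $n$. The design is non-random unless stated otherwise. Let $H=\sum_iv_ix_ix_i^\top$ be the information matrix, and define
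$$z_i=H^{-1/2}x_i,\quad d_i=\|z_i\|,\quad q_i=\sqrt{v_i}\,z_i,\quad h_i=\|q_i\|^2,\quad W=\sum_iq_ir_i .$$
Thus $\sum_iq_iq_i^\top=I_p$, and the leverages $h_i$ sum to $p$. Terms with $h_i=0$ are omitted from sums weighted by $h_i$. Put
$$\mathcal A=\{j:\beta_j\ne0\},\qquad \sigma_j^2=(H^{-1})_{jj},\qquad \Lambda_n=1+\lambda_n\sum_j\sigma_j .$$
Let $a_n\ge0$ be the threshold used in Section 4. We use the following conditions.

**(C.1)** $p$ and $\mathcal A$ do not depend on $n$, $H$ is nonsingular, and $H_{jj}\sigma_j^2=O(1)$ for $j\notin\mathcal A$.

**(C.2)** $\Lambda_n^2\max_ih_i\to0$, and $\sum_iv_i(\Lambda_nd_i)^4e^{R\Lambda_nd_i}\to0$ for every $R>0$.

**(C.3)** $\Lambda_n\sigma_j=o(a_n)$ for $j\notin\mathcal A$, and $a_n+\Lambda_n\sigma_j=o(|\beta_j|)$ for $j\in\mathcal A$.

**(C.4)** $\lambda_n\sigma_j=O(1)$ for $j\notin\mathcal A$.

Condition (C.1) bounds the variance inflation factors of the irrelevant covariates. Condition (C.2) makes the log-likelihood locally quadratic, in the spirit of Fahrmeir and Kaufmann (1985), without any lower bound on the $v_i$. Condition (C.3) makes thresholding recover $\mathcal A$. Condition (C.4) is the usual scaling of the penalty, imposed on the irrelevant coordinates only. We need it only for the necessity part of Theorem 6.1.

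In both models $|b'''|\le b''$, and hence
$$e^{-|x|}\le b''(\eta+x)/b''(\eta)\le e^{|x|}.\tag{2.1}$$
Also
$$Er_i^4\le3+1/v_i,\qquad P(r_i^2>4v_i)\le2v_i.\tag{2.2}$$
For the last bound, note that $r_i^2\le4v_i$ at the likelier outcome of a binary response, and at the outcome zero of a Poisson response.

**Example 1 (Fixed parameter).** Let $\beta$ be fixed, the covariates bounded, and $H/n$ convergent to a positive definite matrix. Let $\lambda_n=O(\sqrt n)$, $a_n\to0$ and $\sqrt n\,a_n\to\infty$. Then $\Lambda_n=O(1)$ and $\max_id_i=O(n^{-1/2})$, so (C.1)–(C.4) hold. For our two models, this contains the setting of Choudhury and Das (2024).

**Example 2 (Gaussian logistic design).** Let the $x_i$ be i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite, and let the logistic model hold given the design. We write
$$B=(\beta^\top\Sigma\beta)^{1/2},\qquad N=n/B,$$
and assume $B\ge1$. The number $N$ is the order of the number of observations with $|\eta_i|\le1$.

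## 3. Asymptotic distribution of the Lasso estimator

Let $\rho$ be the Prokhorov metric, and let $F_n$ be the law of $T_n=H^{1/2}(\hat\beta_n-\beta)$ given the design. An estimator is set to zero if its objective has no minimizer. Define
$$J(u)=\sum_{j\in\mathcal A}\operatorname{sgn}(\beta_j)u_j+\sum_{j\notin\mathcal A}|u_j|,$$
$$\Psi_n(w)=\operatorname{Argmin}_t\Big\{\tfrac12\|t\|^2-w^\top t+\lambda_nJ(H^{-1/2}t)\Big\}.$$
As a proximal map, $\Psi_n$ is 1-Lipschitz. Its optimality condition reads
$$\Psi_n(w)=w-\lambda_nH^{-1/2}s,\qquad \|s\|_\infty\le1,\quad s_j=\operatorname{sgn}(\beta_j)\text{ for }j\in\mathcal A.\tag{3.1}$$
In particular, $\|\Psi_n(w)-w\|\le\Lambda_n$. Let $Z\sim N(0,I_p)$, and let $F_{n,\tau}$ be the law of $\Psi_n(\tau Z)$.

**Theorem 3.1.** *Under (C.1)–(C.3), $\rho(F_n,F_{n,1})\to0$.*

This is the limit theorem of Knight and Fu (2000) and Choudhury and Das (2024), in a form that allows the information to degenerate.

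## 4. Description of the Bootstrap methods

Both methods are those of Choudhury and Das (2024), with the same penalty in the original and the Bootstrap problem. They are centered at the thresholded estimator $\tilde\beta_n$, where $\tilde\beta_{n,j}=\hat\beta_{n,j}1(|\hat\beta_{n,j}|>a_n)$. Write $\tilde\eta_i,\tilde\mu_i,\tilde v_i$ for the quantities fitted at $\tilde\beta_n$, and $P_*,E_*$ for probability and expectation given the data.

### 4.1. Perturbation Bootstrap Method

Let $G_1^*,\dots,G_n^*$ be independent of the data and i.i.d. from a fixed law on $[0,\infty)$ with mean and variance one. The PB estimator minimizes
$$-\sum_iG_i^*\ell_{ni}(\beta')+\sum_i(y_i-\tilde\mu_i)x_i^\top\beta'+\lambda_n\|\beta'\|_1 .$$

### 4.2. Pearson's Residual Bootstrap Method

Let $e_i^\dagger=(y_i-\tilde\mu_i)/\sqrt{\tilde v_i}$ and $e_i=e_i^\dagger-n^{-1}\sum_ke_k^\dagger$. Draw independent uniform indices $K_1,\dots,K_n$, and put $e_i^*=e_{K_i}$. The PRB estimator minimizes
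$$\tfrac12\sum_i\Big\{e_i^*-\sqrt{\tilde v_i}\,x_i^\top(\beta'-\tilde\beta_n)\Big\}^2+\lambda_n\|\beta'\|_1.\tag{4.1}$$
We also study the *rescaled PRB*, which uses $e_i^*=e_{K_i}/\hat s_n$ with $\hat s_n^2=n^{-1}\sum_ke_k^2$.

For each method, let $\hat\beta_n^*$ be the Bootstrap estimator and $\tilde F_n$ the conditional law of $T_n^*=H^{1/2}(\hat\beta_n^*-\tilde\beta_n)$. We call the method *consistent* if $\rho(\tilde F_n,F_n)\to0$ in probability. We use convergence in probability because the model changes with $n$.

## 5. Main Results on PB approximation

**Theorem 5.1.** *Under (C.1)–(C.3), PB is consistent.*

Thus PB needs nothing beyond the conditions of Theorem 3.1. The failures in the next section are caused by pooling.

## 6. Main Results on PRB approximation

### 6.1. A necessary and sufficient condition

Define
$$\Gamma_n=\frac1n\sum_{i=1}^n\sum_{k=1}^n\frac{h_i^2}{h_i+v_k}.$$

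**Theorem 6.1.** *Assume (C.1)–(C.3). If $\Gamma_n\to0$, then PRB is consistent. If (C.4) also holds, then PRB is consistent if and only if $\Gamma_n\to0$.*

With $I$ and $K$ as in Section 1, $\Gamma_n=p\,E\{h_I/(h_I+v_K)\}$. So the criterion says that $h_I/v_K\to0$ in probability. Condition (C.2) already gives $h_I/v_I\to0$, which compares each leverage with the variance of the *same* observation. Pooling requires the comparison with an *unrelated* observation.

**Corollary 6.1.** *Let $\beta$ be fixed, let the $x_i$ be i.i.d. from a fixed law, and let the model hold given the design. Suppose that $Ex_1x_1^\top$ is nonsingular and $E\{\|x_1\|^2(1+v_1)\}<\infty$. Let $\lambda_n/\sqrt n\to\lambda_0<\infty$, $a_n\to0$ and $\sqrt n\,a_n\to\infty$. Then the Prokhorov distance between the PRB law of $\sqrt n(\hat\beta_n^*-\tilde\beta_n)$ and the unconditional law of $\sqrt n(\hat\beta_n-\beta)$ tends to zero in probability.*

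### 6.2. Strong signals in fixed dimension

**Theorem 6.2.** *In Example 2, fix $p$, $\Sigma$ and $\theta=\beta/B$. Let $B\to\infty$ with $B=o(n)$, and suppose that*
$$\lambda_nB=o(N^{3/4}),\qquad N^{-1/2}+\lambda_nB/N=o(a_n),\qquad a_n=o(B).$$

*(a) PB is consistent.*

*(b) If $B/\log n\to\kappa\in[0,\infty]$, then PRB satisfies $\rho(\tilde F_n,F_{n,\tau})\to0$ in probability, with*
$$\tau^2=2\Phi(1/\kappa)-1.$$

*(c) If $\log B/\log n\to\gamma\in[0,1]$, then the rescaled PRB satisfies $\rho(\tilde F_n,F_{n,\tau})\to0$ in probability, with*
$$\tau^2=\frac{1-2\gamma}{1-\gamma}\ \text{ for }\gamma\le\tfrac12,\qquad\tau^2=0\ \text{ for }\gamma>\tfrac12 .$$

*Consequently, PRB is consistent if and only if $B=o(\log n)$, and the rescaled PRB is consistent if and only if $\log B=o(\log n)$.*

The choice $a_n=N^{-1/4}$ is always admissible. The usual penalty $\lambda_n\asymp\sqrt n$ is admissible when $B=o(n^{1/7})$.

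The sample size that PRB needs is therefore exponential in $B$, while PB only needs $n/B\to\infty$. The latter range is the natural limit. For $p\ge2$ and bounded $n/B$, the maximum likelihood estimator fails to exist with probability bounded away from zero (Chardon et al., 2024, Theorem 1).

If $\lambda_n=0$, or if no coefficient is zero, then $\Psi_n$ is a translation. The equal-tailed interval for any coefficient, at nominal level $1-\alpha$, then has limiting coverage $2\Phi\{\tau\Phi^{-1}(1-\alpha/2)\}-1$. In part (c) the resampled residuals have exactly the right variance, but a fraction $1-\tau^2$ of it comes from events of vanishing Bootstrap probability.

### 6.3. Growing dimension

Now take $\lambda_n=a_n=0$, so that $\tilde\beta_n=\hat\beta_n$ is the maximum likelihood estimator. Let $\hat H$ be the information matrix at $\hat\beta_n$, and put
$$Q_n=(\hat\beta_n-\beta)^\top\hat H(\hat\beta_n-\beta),\qquad Q_n^*=(\hat\beta_n^*-\hat\beta_n)^\top\hat H(\hat\beta_n^*-\hat\beta_n).$$
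Fix $\alpha\in(0,1)$, and let $\hat c_n$ be the $(1-\alpha)$ quantile of $Q_n^*$ under PRB. The PRB ellipsoid covers $\beta$ when $Q_n\le\hat c_n$.

**Theorem 6.3.** *In Example 2, let $\Sigma$ and $\beta$ depend on $n$. Suppose that $p\to\infty$ and $pB(p+B^2)\le n^{1-\delta}$ for some $\delta>0$. Then $(Q_n-p)/\sqrt{2p}\Rightarrow N(0,1)$, so the chi-square ellipsoid is asymptotically exact. Moreover, with $B_c=\log(n/\sqrt p)/\sqrt{\log p}$, the following hold.*

*(a) If $\limsup B/B_c<1$, then $P(Q_n\le\hat c_n)\to1-\alpha$.*

*(b) If $\liminf B/B_c>1$ and $B^2/\log n\to\omega\in(0,\infty]$, then*
$$P(Q_n\le\hat c_n)\to\begin{cases}1&\text{if }1-\alpha>(1+2/\omega)^{-1/2},\\[2pt]0&\text{if }1-\alpha<(1+2/\omega)^{-1/2}.\end{cases}$$

For instance, take $p\sim n^{1/4}$, $B^2\sim\omega\log n$ and nominal level $0.9$. The coverage tends to $0.9$ for $\omega<49/16$, to $1$ for $49/16<\omega<162/19$, and to $0$ for $\omega>162/19$.

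Next take $\Sigma=I_p$ and $|\beta_j|=c$ for all $j$, so that $B^2=c^2p$. The critical dimension is then
$$p_c=\frac{(\log n)^2}{2c^2\log\log n}.$$
For $p\to\infty$, the coverage tends to $1-\alpha$ if $p\le(1-\epsilon)p_c$, and to zero if $(1+\epsilon)p_c\le p\le n^{2/5-\epsilon}$.

**Remark 6.1.** The convenient least squares form (4.1) can be kept without pooling. Use $e_i^*=\epsilon_ie_i^\dagger$ with independent random signs $\epsilon_i$, as in the wild Bootstrap of Wu (1986). The linear term of (4.1) is then that of PB with $G_i^*=1+\epsilon_i$. The proofs of Lemma A.4 and Theorem 5.1 therefore give consistency under (C.1)–(C.3).

**Remark 6.2.** Theorem 6.3 concerns the unpenalized estimator only. We do not treat its two boundary cases, or non-canonical links.

## Appendix A. Proofs of Requisite Lemmas

The symbols $o_P$ and $O_P$ refer to the joint law of the data and the resampling variables. By Markov's inequality, an $o_P(1)$ term is also negligible given the data, in probability.

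**Lemma A.1.** *Let $\mathcal L$ be convex and differentiable, let $w,c\in\mathbb R^p$ and $\epsilon>0$, and put $t_0=\Psi_n(w)$. Suppose that, on the ball $\|t-t_0\|\le3\epsilon$,*
$$\|\nabla\mathcal L(t)-(t-w)\|\le\epsilon,\qquad\lambda_n\|c+H^{-1/2}t\|_1=\lambda_n\|c\|_1+\lambda_nJ(H^{-1/2}t).$$
*Then $\mathcal L(t)+\lambda_n\|c+H^{-1/2}t\|_1$ has a minimizer, and all its minimizers lie in this ball.*

*Proof.* On the ball, the objective is the 1-strongly convex function defining $\Psi_n(w)$ plus an $\epsilon$-Lipschitz function. On the boundary, it thus exceeds its value at $t_0$ by at least $9\epsilon^2/2-3\epsilon^2>0$. Convexity gives the claim. ∎

Since $|(H^{-1/2}t)_j|\le\sigma_j\|t\|$, the second hypothesis holds whenever $\operatorname{sgn}(c)=\operatorname{sgn}(\beta)$ and $|c_j|\ge\sigma_j(\|t_0\|+3\epsilon)$ for $j\in\mathcal A$.

**Lemma A.2.** *Under (C.1)–(C.3), the following hold.*

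*(a) $\varepsilon_n(R):=\Lambda_n\sum_ih_i(e^{R\Lambda_nd_i}-1)\to0$ for every $R>0$.*

*(b) $W\Rightarrow Z$. Also $\sum_ir_i^2q_iq_i^\top\to I_p$ and $\max_ih_ir_i^2\to0$ in probability.*

*(c) $T_n=\Psi_n(W)+o_P(1)$.*

*(d) $P\{\operatorname{sgn}(\tilde\beta_n)=\operatorname{sgn}(\beta)\}\to1$, and $\Lambda_n\sigma_j=o_P(|\tilde\beta_{n,j}|)$ for $j\in\mathcal A$. Moreover, $\tilde T_n:=H^{1/2}(\tilde\beta_n-\beta)=O_P(\Lambda_n)$.*

*Proof.* (a) By $e^x-1\le xe^x$ and the Cauchy–Schwarz inequality,
$$\varepsilon_n(R)\le R\sqrt p\,\Big\{\sum_iv_i(\Lambda_nd_i)^4e^{2R\Lambda_nd_i}\Big\}^{1/2}\to0 .$$

(b) By (2.2), $\sum_ih_i^2Er_i^4\le3\sum_ih_i^2+\sum_iv_id_i^4\to0$. The three claims follow from Lyapunov's theorem, Chebyshev's inequality and Markov's inequality.

(c) Let $\mathcal L(t)=-\sum_i\ell_{ni}(\beta+H^{-1/2}t)$. Then $\nabla\mathcal L(0)=-W$, and the Hessian is $\sum_ib''(\eta_i+z_i^\top t)z_iz_i^\top$. By (2.1), on $\|t\|\le R\Lambda_n$ the Hessian is within $\varepsilon_n(R)/\Lambda_n$ of $I_p$. So the gradient is within $R\varepsilon_n(R)$ of $t-W$ there. Since $\Psi_n(W)=O_P(\Lambda_n)$, the claim follows from Lemma A.1 and (C.3), with $R$ large.

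(d) By (c), $|\hat\beta_{n,j}-\beta_j|\le\sigma_j\|T_n\|=O_P(\Lambda_n\sigma_j)$. Condition (C.3) gives the first two claims. When the signs agree,
$$\|\tilde T_n-T_n\|\le\sum_{j\notin\mathcal A}H_{jj}^{1/2}\sigma_j\|T_n\|,$$
and (C.1) gives the last claim. ∎

For $t\in(0,\infty]$, define
$$U_n(t)=\frac1n\sum_k\min(r_k^2,t),\qquad U_n^*(t)=\frac1n\sum_k\min(e_k^2,t),\qquad s_n^2=U_n(\infty).$$
Note that $Es_n^2=1$ and $\hat s_n^2=U_n^*(\infty)$.

**Lemma A.3.** *Under (C.1)–(C.3), $\sup_t|U_n^*(t)-U_n(t)|=o_P(s_n^2)$.*

*Proof.* Write $r$, $e$ and $e^\dagger$ for the vectors of residuals. Since $|U_n^*(t)^{1/2}-U_n(t)^{1/2}|\le\|e-r\|/\sqrt n$, it suffices to show that $\|e-r\|=o_P(\|r\|)$.

Work on the event $\|\tilde T_n\|\le R\Lambda_n$, where $|\tilde\eta_k-\eta_k|\le\delta_k:=R\Lambda_nd_k$. We have
$$e_k^\dagger=\sqrt{v_k/\tilde v_k}\;r_k-(\tilde\mu_k-\mu_k)/\sqrt{\tilde v_k},\qquad|\tilde\mu_k-\mu_k|\le v_k\delta_ke^{\delta_k}.$$
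Hence, by (2.1),
$$\|e^\dagger-r\|^2\le2\sum_k(e^{\delta_k}-1)r_k^2+2R^2\Lambda_n^2\sum_kh_ke^{3\delta_k}.$$
The second term is $O(\Lambda_n^2)$ by Lemma A.2(a).

Fix $\epsilon>0$. Condition (C.2) gives $\sum_{k:\delta_k>\epsilon}v_ke^{\delta_k}\to0$. By (2.2), with probability tending to one, all these indices satisfy $r_k^2\le4v_k$. Then
$$\|e^\dagger-r\|^2\le2(e^\epsilon-1)\|r\|^2+O(\Lambda_n^2).$$
Next, $\|r\|^2\max_kh_k\ge\sum_kh_kr_k^2\to p$ in probability, so $\Lambda_n^2=o_P(\|r\|^2)$ by (C.2). Finally, centering is an orthogonal projection, so $\|e-r\|\le\|e^\dagger-r\|+n^{-1/2}|\sum_kr_k|$. The last term is $O_P(1)$. Since $\epsilon$ and $R$ are arbitrary, the claim follows. ∎

**Lemma A.4.** *Under (C.1)–(C.3), $T_n^*=\Psi_n(W^*)+o_P(1)$. Here $W^*=\sum_i(G_i^*-1)q_ir_i$ for PB, and $W^*=\sum_iq_ie_i^*$ for PRB and the rescaled PRB.*

*Proof.* Write $\beta'=\tilde\beta_n+H^{-1/2}t$, and let $\mathcal L^*(t)$ be the smooth part of the Bootstrap objective. It is convex. Restrict to $\|\tilde T_n\|\le R\Lambda_n$ and $\|t\|\le R\Lambda_n$, and let $\delta_i=R\Lambda_nd_i$.

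For PB, the distance between the Hessian and $I_p$ is at most
$$\Big\|\sum_i(G_i^*-1)q_iq_i^\top\Big\|+\sum_iG_i^*h_i(e^{2\delta_i}-1).$$
This has expectation at most $(\sum_ih_i^2)^{1/2}+\varepsilon_n(2R)/\Lambda_n=o(1/\Lambda_n)$. Also $-\nabla\mathcal L^*(0)=\sum_i(G_i^*-1)(y_i-\tilde\mu_i)z_i$. Its conditional mean squared distance from $W^*$ is at most $R^2\Lambda_n^2\sum_ih_i^2e^{2\delta_i}$, which tends to zero.

For both versions of PRB, put $\tilde q_i=\sqrt{\tilde v_i}\,z_i$. The Hessian $\sum_i\tilde q_i\tilde q_i^\top$ is within $\varepsilon_n(R)/\Lambda_n$ of $I_p$. Also $-\nabla\mathcal L^*(0)=\sum_i\tilde q_ie_i^*$. Its conditional mean squared distance from $W^*$ is at most $\varepsilon_n(R)E_*e_1^{*2}$, which is $o_P(1)$ by Lemma A.3.

In every case, $W^*=O_P(1)$ and $\nabla\mathcal L^*(t)=t-W^*+o_P(1)$ uniformly on $\|t\|\le R\Lambda_n$. Apply Lemma A.1 with $c=\tilde\beta_n$, using Lemma A.2(d). ∎

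**Lemma A.5.** *Let $p$ be fixed and $\max_ih_i=o_P(1)$. Given the data, let $e_i^*$ be i.i.d. with mean zero and $E_*e_1^{*2}=O_P(1)$. Suppose that, for every $t>0$,*
$$\sum_ih_i\big|E_*\min(e_1^{*2},t/h_i)-\tau^2\big|=o_P(1).\tag{A.1}$$
*Then the conditional law of $\sum_iq_ie_i^*$ converges in probability to $N(0,\tau^2I_p)$.*

*Proof.* Fix $u\in\mathbb R^p$. Put $\zeta_i=u^\top q_ie_i^*$ and $X_i=h_ie_i^{*2}$, so that $\zeta_i^2\le\|u\|^2X_i$. The conditional variances of the $\zeta_i$ have maximum $o_P(1)$ and sum $O_P(1)$. So the logarithm of the conditional characteristic function at $u$ is $\sum_iE_*(e^{\mathrm i\zeta_i}-1-\mathrm i\zeta_i)+o_P(1)$.

For $0<t<1$,
$$\Big|e^{\mathrm i\zeta_i}-1-\mathrm i\zeta_i+\tfrac12(u^\top q_i)^2\min(e_i^{*2},t/h_i)\Big|\le C_u\big\{\sqrt t\,X_i+\min(X_i,1/t)-\min(X_i,t/2)\big\}.$$
Indeed, the left side is $O(X_i^{3/2})$ if $X_i\le t$, is $O(X_i)$ if $t<X_i\le1/t$, and is $O(X_i^{1/2})$ otherwise.

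By (A.1), the conditional means of the right side sum to $C_u\sqrt t\,pE_*e_1^{*2}+o_P(1)$. Again by (A.1), $\sum_i(u^\top q_i)^2E_*\min(e_1^{*2},t/h_i)\to\tau^2\|u\|^2$ in probability. Let $t\downarrow0$. ∎

**Lemma A.6.** *Suppose that $p$ is fixed and $\max_ih_i\to0$. Define*
$$\Delta_n(t)=\frac1n\sum_{i,k}h_iE(r_k^2-t/h_i)_+=p-E\sum_ih_iU_n(t/h_i).$$
*Then $\Gamma_n\to0$ if and only if $\Delta_n(t)\to0$ for every $t>0$.*

*Proof.* By (2.2),
$$E(r_k^2-t/h_i)_+\le\min\{1,h_iEr_k^4/t\}\le\frac{3h_i}t+2\max(1,1/t)\frac{h_i}{h_i+v_k}.$$
This proves one direction. For the other, (2.2) gives $E\min(r_k^2,x)\le4v_k+2v_kx$. Fix $M>0$ and put $t=1/(8M)$. For large $n$, the inequality $v_k\le Mh_i$ implies $E\min(r_k^2,t/h_i)\le1/2$. Separating these pairs $(i,k)$ from the others gives $\Gamma_n\le2\Delta_n(t)+p/M$. Let $n\to\infty$ and then $M\to\infty$. ∎

In Example 2, let $\phi$ be the standard normal density, and put
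$$f(x)=2\phi(x/B)/B,\qquad\Pi(x)=P(|\eta_1|>x),\qquad w_i=Nh_i/p .$$
Note that $f(x)\le B^{-1}e^{-x^2/(2B^2)}$ and $\sum_iw_i=N$. Further, let
$$\vartheta=\Sigma^{1/2}\beta/B,\qquad D=\{I_p+(B-1)\vartheta\vartheta^\top\}\Sigma^{-1/2},\qquad x_i^\circ=Dx_i .$$

**Lemma A.7.** *In Example 2, suppose that $p^2=o(N)$.*

*(a) For absolute constants $c,C>0$, with probability tending to one, $cNI_p\preceq DHD^\top\preceq CNI_p$ and $d_i^2\le C\|x_i^\circ\|^2/N$ for all $i$.*

*(b) $\sum_iw_i^l=O_P(N)$ for each $l>0$. Also $\sum_i\sqrt{v_i}\,d_i^2=O_P(p)$, $\max_ih_i=O_P(p/\sqrt N)$, and $\max_id_i^2=O_P\{(p+B^2)\log n/N\}$.*

*(c) Unconditionally, the variables $\log r_k^2$ are i.i.d. with density $f(x)/(1+e^x)$ on $\mathbb R$.*

*Proof.* We have $x_i^\circ=\eta_i\vartheta+x_i^\perp$, where $x_i^\perp$ is standard normal on $\vartheta^\perp$ and independent of $\eta_i\sim N(0,B^2)$. Since $v_i\le e^{-|\eta_i|}$,
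$$E\{v_1^l\|x_1^\circ\|^{2k}\}\le C_{l,k}\,p^k/B\qquad(l>0,\ k\ge0).\tag{A.2}$$
The matrix $Ev_1x_1^\circ x_1^{\circ\top}$ has eigenvalues $Ev_1\eta_1^2$ and $Ev_1$, both of exact order $1/B$. By (A.2), $DHD^\top=\sum_iv_ix_i^\circ x_i^{\circ\top}$ differs from its mean by $O_P(p\sqrt N)=o_P(N)$ in Frobenius norm. Since $d_i^2=x_i^{\circ\top}(DHD^\top)^{-1}x_i^\circ$, part (a) follows.

The two sums in (b) are bounded using (a), (A.2) and Markov's inequality. For the maxima, use $\max_ih_i\le(\sum_ih_i^2)^{1/2}$ and $\max_i\|x_i^\circ\|^2=O_P\{(p+B^2)\log n\}$.

For (c), note that $\log r_k^2=-(2y_k-1)\eta_k$. Given $\eta_k$, this equals $|\eta_k|$ with probability $1/(1+e^{|\eta_k|})$, and $-|\eta_k|$ otherwise. ∎

The last lemma collects the published results that we use.

**Lemma A.8.**

*(a) Let $\zeta_{ni}$ be row-wise independent, with $\max_iP(|\zeta_{ni}|>\epsilon)\to0$ for all $\epsilon>0$. Every limit law of $\sum_i\zeta_{ni}$ is infinitely divisible. If the sums converge to $N(m,1)$, then $\sum_iP(|\zeta_{ni}|>\epsilon)\to0$ for all $\epsilon>0$, and $\sum_i\operatorname{var}\{\zeta_{ni}1(|\zeta_{ni}|\le1)\}\to1$.*

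*(b) An infinitely divisible variable $X$ with $-\log P(|X|>x)/(x\log x)\to\infty$ is normal, possibly degenerate.*

*(c) Let $(P_{ij})$ be an orthogonal projection of rank $p\to\infty$, with $\max_iP_{ii}\to0$. Let $X_i$ be independent with mean zero and variance one. Suppose that, for some $M_n$, both $M_n^4\max_iP_{ii}/p$ and $\max_iE\{X_i^21(|X_i|>M_n)\}$ tend to zero. Then $\sum_{i\ne j}P_{ij}X_iX_j/\sqrt{2p}\Rightarrow N(0,1)$.*

*(d) A mean-zero stable variable $\mathcal S$ of index $\nu\in(1,2)$ with no negative jumps has a continuous law, and $P(\mathcal S\le0)=1/\nu$.*

*Proof.* For (a), see Kallenberg (2002, Theorem 5.15 and Chapter 15). Part (b) follows from Sato (1999, Theorem 26.1). Part (c) is a special case of de Jong (1987, Theorem 5.2). For (d), see Bertoin (1996, Section VIII.1). ∎

## Appendix B. Proofs of Main Results

### B.1. Proofs of Theorems 3.1 and 5.1

Theorem 3.1 follows from Lemma A.2(b) and (c), since $\Psi_n$ is 1-Lipschitz. By Lemma A.2(b) and Lindeberg's theorem, the conditional law of $\sum_i(G_i^*-1)q_ir_i$ converges in probability to $N(0,I_p)$. Lemma A.4 now gives Theorem 5.1. ∎

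### B.2. Proof of Theorem 6.1

*Sufficiency.* Let $\Gamma_n\to0$. By Lemma A.6,
$$E\sum_ih_i|s_n^2-U_n(t/h_i)|=\Delta_n(t)\to0 .$$
We claim that $s_n^2\to1$ in probability. The indices with $h_i\ge p/(2n)$ have total leverage at least $p/2$. Hence, for every $\epsilon>0$,
$$E\{s_n^2-U_n(\epsilon n)\}\le(2/p)\,\Delta_n(\epsilon p/2)\to0 .$$
Since $\operatorname{var}U_n(\epsilon n)\le\epsilon$ and $Es_n^2=1$, the claim follows. By Lemma A.3, (A.1) holds with $\tau=1$. Lemmas A.4 and A.5 and Theorem 3.1 give consistency.

*Necessity.* Suppose that PRB is consistent. By Lemma A.4 and Theorem 3.1, the Prokhorov distance between the conditional law of $\Psi_n(W^*)$ and the law of $\Psi_n(Z)$ tends to zero in probability. So do $\hat s_n^2\max_ih_i$ and $\sup_t|U_n^*(t)-U_n(t)|$.

Realize all samples on one probability space. Any subsequence has a further subsequence along which these three limits hold almost surely. Fix an outcome at which they hold.

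By (3.1) and (C.4), there is a constant $C_0$ such that
$$\|\Psi_n(w)+\lambda_nH^{-1/2}\operatorname{sgn}(\beta)-w\|\le C_0\quad\text{for all }w\text{ and }n .$$
Therefore, for every unit vector $u$ and every $x$,
$$1-\Phi(x+2C_0+1)-o(1)\le P_*(u^\top W^*>x)\le1-\Phi(x-2C_0-1)+o(1).$$
Thus $u^\top W^*$ is tight, and both tails of any limit law have logarithm asymptotic to $-x^2/2$. Its summands satisfy the hypothesis of Lemma A.8(a), because $\hat s_n^2\max_ih_i\to0$. By Lemma A.8(a) and (b), every limit law is normal, and its tails force its variance to be one.

Let $\zeta_{ij}$ be the $j$th coordinate of $q_ie_i^*$. For every $t>0$,
$$\sum_j\zeta_{ij}^21(|\zeta_{ij}|\le1)\le\min(h_ie_i^{*2},t)+p\,1(h_ie_i^{*2}>t).$$
Take conditional expectations, sum over $i$, and apply Lemma A.8(a) to each coordinate. This gives $\liminf\sum_ih_iU_n^*(t/h_i)\ge p$, and the same then holds with $U_n$ in place of $U_n^*$.

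By Fatou's lemma, $\liminf\{p-\Delta_n(t)\}\ge p$ along the further subsequence. Hence $\Delta_n(t)\to0$ along the full sequence, and Lemma A.6 gives $\Gamma_n\to0$. ∎

### B.3. Proof of Corollary 6.1

Almost surely, $H/n\to L=Ev_1x_1x_1^\top$, which is positive definite, and $\max_{i\le n}\|x_i\|^2(1+v_i)=o(n)$. So $\Lambda_n=O(1)$, $\max_id_i\to0$ and $h_{\max}:=\max_ih_i\to0$. Conditions (C.1)–(C.3) follow, since $\sum_iv_id_i^4\le p\max_id_i^2$. As $v_1>0$, the strong law gives
$$\Gamma_n\le\frac pn\sum_k\frac{h_{\max}}{h_{\max}+v_k}\to0\quad\text{almost surely}.$$
Thus Theorems 3.1 and 6.1 apply to almost every design. Finally, $F_{n,1}$ converges to a law that depends only on $L$, $\lambda_0$ and $\operatorname{sgn}(\beta)$. So the conditional and unconditional laws of $\sqrt n(\hat\beta_n-\beta)$ have the same limit. ∎

### B.4. Proof of Theorem 6.2

*Step 1: the regularity conditions.* We have $D^\top D=\Sigma^{-1}+(B^2-1)\theta\theta^\top$. On the event of Lemma A.7(a), $H^{-1}\preceq CD^\top D/N$ and $H\preceq CN\Sigma$. Hence $\sigma_j\le C/\sqrt N$ for $j\notin\mathcal A$, and $\sigma_j\le CB/\sqrt N$ for $j\in\mathcal A$. In particular,
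$$\Lambda_n\le\bar\Lambda_n:=C(1+\lambda_nB/\sqrt N)=o(N^{1/4}).$$
This gives (C.1) and (C.3). For large $n$, the sum in (C.2) is at most
$$C\bar\Lambda_n^4N^{-2}\sum_iv_i\|x_i^\circ\|^4e^{\|x_i^\circ\|/2},$$
whose expectation is $O(\bar\Lambda_n^4/N)\to0$. Also $\Lambda_n^2\max_ih_i=O_P(\bar\Lambda_n^2/\sqrt N)=o_P(1)$.

So (C.1)–(C.3) hold in probability over the design. By passing to almost surely convergent subsequences, we may use Theorems 3.1 and 5.1 and Lemmas A.3 and A.4. This proves (a).

*Step 2: the pool.* For every $t>0$,
$$\int_{\mathbb R}\Big|\frac{\min(e^x,t)}{1+e^x}-1(0\le x\le\log t)\Big|\,dx\le3 .$$
Lemma A.7(c) and the bound $f\le1/B$ therefore give
$$|EU_n(t)-P(|\eta_1|\le\log t)|\le\frac3B,\qquad\operatorname{var}U_n(t)\le\frac{2t}{nB},\qquad P(\max_kr_k^2>t)\le\frac Nt .$$
Hence, for any non-random positive sequence $t_n=O(N)$,
$$U_n(t_n)=P(|\eta_1|\le\log t_n)+O_P(1/B).\tag{B.1}$$
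Put $\pi_n=P(|\eta_1|\le\log N)$, and note that $B\pi_n\to\infty$. Taking $t_n$ to be a large multiple of $N$ shows that $s_n^2/\pi_n\to1$ in probability. By Lemma A.3, so does $\hat s_n^2/\pi_n$.

*Step 3: the noise factor.* By Lemma A.7(b), for $M>1$,
$$\frac1p\sum_ih_i1(w_i\notin[1/M,M])\le\frac1{N\sqrt M}\sum_i(w_i^{1/2}+w_i^2)=M^{-1/2}O_P(1).$$
By monotonicity in $t$, (A.1) therefore holds once $E_*\min(e_1^{*2},tN)\to\tau^2$ in probability for each fixed $t>0$.

For PRB, this quantity is $U_n^*(tN)=\pi_n+o_P(1)$, and $\pi_n=2\Phi(\log N/B)-1\to2\Phi(1/\kappa)-1$.

For the rescaled PRB, Lemma A.3, (B.1) and monotonicity show that it is
$$\frac{U_n^*(tN\hat s_n^2)}{\hat s_n^2}=\frac{P\{|\eta_1|\le\log(N\pi_n)\}}{P\{|\eta_1|\le\log N\}}+o_P(1).\tag{B.2}$$
If $\gamma=0$, then $\log(N\pi_n)\sim\log N$, because $1/B\le\pi_n\le1$ for large $n$. The distribution function of $|\eta_1|$ is concave on $[0,\infty)$, so the ratio in (B.2) tends to one.

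If $\gamma>0$, then $f\sim f(0)$ uniformly on $[0,\log N]$. The ratio is then $\{\log(N\pi_n)\}_+/\log N+o(1)$, where
$$\log(N\pi_n)=\log(n/B^2)+\log\log N+O(1).$$
This gives the value in (c). Lemmas A.4 and A.5 now prove (b) and (c).

*Step 4: inconsistency.* Take $j\in\mathcal A$, and let $u$ be the unit vector in the direction of the $j$th column of $H^{1/2}$. By (3.1), $u^\top\Psi_n(w)-u^\top w$ does not depend on $w$. Hence
$$\rho(F_{n,\tau},F_{n,1})\ge\rho\{N(0,\tau^2),N(0,1)\}>0\quad\text{for }\tau<1 .$$
The final assertion follows by passing to subsequences along which $\kappa$ and $\gamma$ exist. ∎

### B.5. Proof of Theorem 6.3

The growth condition implies $p^2=o(N)$, $p\le\sqrt n$ and $B^3\le n$. Put $L_n=\log(n/\sqrt p)$. Then $L_n\ge\frac34\log n\ge\frac32\log p$.

*Step 1: linearization.* Let $d=\max_id_i$. By Lemma A.7(b), $pd^2\log n=o_P(1)$. Given the design, $z_k^\top W$ has variance at most $d^2$, and its summands are bounded by $d^2$. Bernstein's inequality gives
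$$\epsilon_n:=d+\max_k|z_k^\top W|=O_P(d\sqrt{\log n})=o_P(p^{-1/2}).$$
Consider the convex hull of the origin and the unit ball around $W$. On this set, by (2.1), the Hessian of the function $\mathcal L$ in Lemma A.2(c) is within $e^{\epsilon_n}-1$ of $I_p$. Since $\|W\|=O_P(\sqrt p)$, its gradient is $t-W+o_P(1)$ there.

Lemma A.1 shows that $\hat\beta_n$ exists with probability tending to one, and that $T_n=W+o_P(1)$. In particular, with probability tending to one, all fitted linear predictors are within $\epsilon_n$ of the true ones. By (2.1),
$$Q_n=\|W\|^2+o_P(\sqrt p).\tag{B.3}$$

Put $\hat q_i=\sqrt{\tilde v_i}\,\hat H^{-1/2}x_i$. Then $Q_n^*=\|\sum_i\hat q_ie_i^*\|^2$ exactly, and $(\hat q_i^\top\hat q_j)$ is a projection of rank $p$. Uniformly in $i$, we have $\|\hat q_i\|^2=h_i\{1+O(\epsilon_n)\}$.

Since $e_k^\dagger=(2y_k-1)e^{-(2y_k-1)\tilde\eta_k/2}$, we also have $e_k^\dagger=r_k\{1+O(\epsilon_n)\}$ uniformly in $k$. The mean of the $e_k^\dagger$ is thus $o_P(p^{-1/2})$, and
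$$\max_k|e_k^2-r_k^2|/(1+r_k^2)=o_P(p^{-1/2}).\tag{B.4}$$
Consequently,
$$Q_n^*=p+S_n+R_n+o_P(\sqrt p),\tag{B.5}$$
where
$$S_n=\sum_ih_i(r_{K_i}^2-1),\qquad R_n=\sum_{i\ne j}\hat q_i^\top\hat q_j\,e_i^*e_j^* .$$
Here $E_*R_n^2\le2p\hat s_n^4$, so $R_n=O_P(\sqrt p)$.

*Step 2: the original statistic.* Given the design, $\sum_ih_ir_i^2$ has mean $p$ and variance at most $\sum_ih_i^2/v_i\le pd^2=o_P(1)$.

For the off-diagonal part of $\|W\|^2$, take $M_n=N^{1/10}$, so that $M_n^4\max_ih_i/p=o_P(1)$. Replace $r_i$ by an independent random sign whenever $v_i<M_n^{-2}$. The remaining $r_i$ are bounded by $M_n$. The replaced indices have total leverage at most $M_n^{-1}\sum_i\sqrt{v_i}\,d_i^2=o_P(p)$. The terms involving them have variance at most four times this total, so the replacement changes the off-diagonal sum by $o_P(\sqrt p)$. Lemma A.8(c) and (B.3) give
$$(Q_n-p)/\sqrt{2p}\Rightarrow N(0,1).\tag{B.6}$$

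*Step 3: below the threshold.* Here $B=o(\log n)$. Choose $\epsilon\in(0,1/3)$ such that $m=(1-\epsilon)L_n$ satisfies $m^2\ge(1+\epsilon)B^2\log p$ for large $n$. Note that $m\ge\log p$.

Write $r_k^2=X_k'+X_k''$, where $X_k'=r_k^21(r_k^2\le e^m)$. By Lemma A.7(c),
$$EX_1''\le\Pi(m)\le e^{-m^2/(2B^2)}=o(p^{-1/2}).$$
The function $x-x^2\log p/(2m^2)$ increases on $[0,m]$. Therefore
$$EX_1'^2\le1+\int_0^me^xf(x)\,dx\le1+\frac{me^m}{\sqrt p}=1+\frac{mn}p\,e^{-\epsilon L_n}=o(N/p).$$
With $\bar X'=n^{-1}\sum_kX_k'$, write
$$S_n=\sum_ih_i(X'_{K_i}-\bar X')+p(\bar X'-EX_1')+\sum_ih_i(X''_{K_i}-EX_1'').$$
Since $\sum_ih_i^2=O_P(p^2/N)$, the first two terms are $o_P(\sqrt p)$ by Chebyshev's inequality. The third is $o_P(\sqrt p)$ by Markov's inequality.

The same moment bounds and (B.4) give $\hat s_n^2\to1$ in probability. Also $E\{r_1^21(r_1^2>M_n)\}\le\Pi(\log M_n)\to0$. By (B.4), the variables $e_i^*/\hat s_n$ then satisfy the tail condition of Lemma A.8(c), in probability. So the conditional law of $(Q_n^*-p)/\sqrt{2p}$ converges in probability to $N(0,1)$. Together with (B.6), this proves (a).

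*Step 4: the scale above the threshold.* Now $B^2\ge B_c^2\ge\frac98\log n$ for large $n$. Hence $B\to\infty$, and $\nu:=(1+2/\omega)^{1/2}$ lies in $[1,5/3]$. Define $\xi>0$ by $Ne^{-\xi}f(\xi)=1$, so that
$$\xi+\xi^2/(2B^2)=\log(n/B^2)+O(1).\tag{B.7}$$
Then $\xi\asymp\log n$. Put $\nu_n=1+\xi/B^2$. By (B.7), $\nu_n^2=1+2\{\log(n/B^2)+O(1)\}/B^2$, so $\nu_n\to\nu$.

Let $Y_k=r_k^2e^{-\xi}$. By Lemma A.7(c), $N$ times the density of $\log Y_1$ is
$$g_n(x)=\frac{\exp\{-\nu_nx-x^2/(2B^2)\}}{1+e^{-\xi-x}}.$$
Thus $g_n(x)\le e^{-\nu_nx}$, and $g_n(x)\to e^{-\nu x}$ for each $x$. Moreover,
$$S_n=pf(\xi)S_n',\qquad S_n'=\sum_iw_i(Y_{K_i}-EY_1).$$
Put $A_n=NE\{Y_11(Y_1>1)\}=\int_0^\infty e^xg_n(x)\,dx$. Then $A_n\to1/(\nu-1)$. This follows from dominated convergence if $\nu>1$, and from Fatou's lemma if $\nu=1$, when the limit is infinite. We claim that
$$\sqrt p\,f(\xi)A_n\to\infty.\tag{B.8}$$
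Choose $\epsilon>0$ such that $(1+\epsilon)L_n/B\le(1-\epsilon)\sqrt{\log p}$ for large $n$. If $\xi\le(1+\epsilon)L_n$, then
$$f(\xi)A_n=E\{r_1^21(r_1^2>e^\xi)\}\ge\tfrac12\Pi(\xi)\ge1-\Phi\{(1-\epsilon)\sqrt{\log p}\},$$
which is of larger order than $p^{-1/2}$. Otherwise $\sqrt p\,f(\xi)=Be^{\xi-L_n}\ge e^{\epsilon L_n}$. This proves (B.8).

*Step 5: the case $\nu=1$.* Write
$$S_n'+A_n=\sum_iw_i\big[Y_{K_i}1(Y_{K_i}\le1)-E\{Y_11(Y_1\le1)\}\big]+\sum_iw_iY_{K_i}1(Y_{K_i}>1).$$
The bound on $g_n$ gives $NE\{Y_1^21(Y_1\le1)\}=O(1)$ and $NE\{Y_1^{1/2}1(Y_1>1)\}\le2$.

By Lemma A.7(b), the first sum has conditional variance $O_P(1)$. Its conditional mean is centered and has variance $O(N/n)$. The square root of the second sum is at most $\sum_i(w_iY_{K_i})^{1/2}1(Y_{K_i}>1)$, whose conditional mean is $O_P(1)$.

Hence $S_n'=-A_n+O_P(1)$. By (B.5) and (B.8), $(Q_n^*-p)/\sqrt p\to-\infty$ in probability, and so does $(\hat c_n-p)/\sqrt p$. By (B.6), the coverage tends to zero.

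*Step 6: the case $\nu>1$.* Let $V_n(y)=(N/n)\#\{k:Y_k>y\}$. For each $y>0$,
$$EV_n(y)\le y^{-\nu_n},\qquad EV_n(y)\to y^{-\nu}/\nu,\qquad\operatorname{var}V_n(y)\le EV_n(y)/B\to0 .$$
Since $1<\nu<2$, dominated convergence gives
$$\Xi_n:=\int_0^\infty\min(y,1)\,|V_n(y)-y^{-\nu}/\nu|\,dy\to0\quad\text{in }L^1 .$$

Let $\bar Y=n^{-1}\sum_kY_k$. We first show that $N(\bar Y-EY_1)=o_P(1)$. Split $Y_k=\min(Y_k,1)+(Y_k-1)_+$. The contribution of the first part has variance $O(1/B)$. That of the second is $\int_1^\infty\{V_n(y)-EV_n(y)\}\,dy$, which is at most $\Xi_n+E\Xi_n$ in absolute value.

Next define, for real $u$,
$$\psi_n(u)=\frac Nn\sum_k(e^{\mathrm iuY_k}-1-\mathrm iuY_k)=\int_0^\infty\mathrm iu(e^{\mathrm iuy}-1)V_n(y)\,dy .$$
Let $\psi(u)$ be the same integral with $y^{-\nu}/\nu$ in place of $V_n(y)$. Then $e^{\psi}$ is the characteristic function of a stable variable $\mathcal S$ as in Lemma A.8(d). We have $\psi(wu)=w^\nu\psi(u)$ for $w\ge0$, and $|\psi_n(u)-\psi(u)|\le(2|u|+u^2)\Xi_n$.

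In the present case $\log B=o(\log n)$. So (B.7) gives $\log N\sim\xi(1+\nu)/2$, and hence $\bar Y^2\sum_iw_i^2=O_P(Ne^{-2\xi})=o_P(1)$. Since $|E_*e^{\mathrm iuw_iY_{K_i}}-1|\le|u|w_i\bar Y$, expanding the logarithms yields
$$\log E_*\exp\Big\{\mathrm iu\sum_iw_i(Y_{K_i}-\bar Y)\Big\}=\frac1N\sum_i\psi_n(uw_i)+o_P(1)=m_n\psi(u)+o_P(1),$$
uniformly on bounded sets of $u$, where $m_n=N^{-1}\sum_iw_i^\nu$.

Lemma A.7(b) gives $m_n=O_P(1)$. It also gives $1/m_n=O_P(1)$, because for every $c>0$,
$$1=N^{-1}\sum_iw_i\le\sqrt c\,N^{-1}\sum_iw_i^{1/2}+c^{1-\nu}m_n .$$
Since $A_n$ is bounded, (B.8) shows that $pf(\xi)/\sqrt p\to\infty$. By (B.5), the conditional law of
$$\frac{Q_n^*-p}{p\,f(\xi)\,m_n^{1/\nu}}$$
therefore converges in probability to the law of $\mathcal S$.

This law is continuous, and $P(\mathcal S\le0)=1/\nu$. Hence $(\hat c_n-p)/\sqrt p$ tends in probability to $+\infty$ if $1-\alpha>1/\nu$, and to $-\infty$ if $1-\alpha<1/\nu$. Together with (B.6), this proves (b). ∎
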